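# The Complexity of Sampling Good Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

Peikert [Pei04] proposed finding motifs in $n$ DNA sequences by sampling an alignment $x$ with probability proportional to $\lambda^{f(x)}$, where $f(x)\in[0,1]$ is a similarity score. His Markov chain does this efficiently when $\lambda$ is polynomial. We ask how large $\lambda$ can be before *every* efficient sampler fails, for the two scores that he names: consensus and information content.

We give a chain that, on every input and up to polynomial factors, mixes in time $\lambda^{O(1/\sqrt n)}$ for consensus and $\lambda^{O(\log n/n)}$ for information content. Sampling therefore takes polynomial time when $\ln\lambda$ is $O(\sqrt n\log n)$ and $O(n)$, respectively. When the motif length is part of the input, we prove that it is NP-hard once $\ln\lambda$ reaches $n^{1/2+\epsilon}$ and $n^{1+\epsilon}$. Under the randomized Gap Exponential Time Hypothesis, in the range of running times between polynomial and $2^n$, our first exponent is optimal up to a constant factor and our second up to a factor of $O(\log n)$.

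## 1 Introduction

### 1.1 Motif Sampling

An instance consists of $n$ sequences $s_1,\dots,s_n$ over $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, each of length $\ell+k-1$. A *state* $x\in\Omega=[k]^n$ selects from each $s_i$ the substring of length $\ell$ that starts at position $x_i$. Write these substrings as the rows of a table, and let $p_j(a)$ be the frequency of letter $a$ in column $j$. The *consensus score* and the *information content* of $x$ are

$$f_{\rm con}(x)=\frac1\ell\sum_{j=1}^{\ell}\max_{a}p_j(a),\qquad f_{\rm ic}(x)=\frac1\ell\sum_{j=1}^{\ell}\sum_a p_j(a)\log_4\big(4p_j(a)\big).$$

Both lie in $[0,1]$. Given a score $f$ and a parameter $\lambda\ge1$, the task is to sample from

$$\pi(x)=\lambda^{f(x)}/Z,\qquad Z=\sum_{u\in\Omega}\lambda^{f(u)}.$$

Peikert [Pei04] studied a Metropolis chain $\mathbb C(\lambda)$ that moves one substring at a time. He bounded its mixing time by $\lambda^2$ times a polynomial, for any $f$ with values in $[0,1]$. He also pointed out that a polynomial $\lambda$ may leave the good states with very little mass, since they compete with up to $k^n$ others.

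One would therefore like to raise $\lambda$ as far as possible. We ask how far it can go if we may use the structure of the score and any algorithm we like.

### 1.2 The Limits on $\lambda$

The answer depends on the score. The table summarizes Propositions 5 and 9, omitting factors polynomial in the input size and $\ln\lambda$.

| | Consensus | Information content |
|---|---|---|
| Time of our sampler | $\lambda^{1.18/\sqrt n}$ | $\lambda^{3\log_4(n+2)/n}$ |
| Polynomial time if | $\ln\lambda=O(\sqrt n\ln n)$ | $\ln\lambda=O(n)$ |
| NP-hard if | $\ln\lambda\ge n^{1/2+\epsilon}$ | $\ln\lambda\ge n^{1+\epsilon}$ |
| Time needed under Gap-ETH | $\lambda^{\Omega(1/\sqrt n)}$ | $\lambda^{\Omega(1/n)}$ |

The upper bounds hold for every input, and their exponents depend on neither $k$ nor $\ell$. The lower bounds are for the worst case and use randomized reductions. They need only $k=2$, but they let $\ell$ grow. The last row assumes a mild regularity condition on $\lambda$ as a function of $n$, and applies when the stated time is superpolynomial and at most $2^{O(n)}$.

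A new chain is necessary. For both scores, $\mathbb C(\lambda)$ can need superpolynomial time inside the range of the second row (Proposition 6).

The two scores also differ in what their samples are worth. For information content with fixed $k$, a rapidly mixing chain produces nearly optimal motifs on every input. For consensus, sampling is already NP-hard at $\ln\lambda=n^{0.51}$, where the average sample beats a uniformly random state by less than $n^{-0.49}$.

### 1.3 Prior Work

Lawrence *et al* [LAB+93] introduced Gibbs sampling for motifs. Woodard and Rosenthal [WR13] proved that a related sampler mixes slowly on data with several true motifs. Their result concerns one chain and does not limit other algorithms. Apart from [Pei04], the worst-case samplers we know for our distributions are elementary: rejection sampling costs $\lambda$, enumeration costs $k^n$, and dynamic programming over column counts costs $(n+1)^{3\ell}$.

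The optimization problems are NP-hard [LMW02, AAS07]. Li, Ma and Wang [LMW02] gave an approximation scheme for consensus and an approximation algorithm for information content. These results do not locate the threshold for sampling.

Our distributions are of mean-field type. Eldan [Eld18] and Austin [Aus19] proved structure theorems for such measures. Jain, Koehler and Risteski [JKR19] gave additive approximations to $\ln Z$ for dense spin systems, with Gap-ETH lower bounds. We follow them in using Max-Cut as the source of hardness. The closest sampler is that of Koehler, Lee and Risteski [KLR22], for Ising models with few outlying eigenvalues. It relies on the exponent being a quadratic form, and neither of our scores is one.

Our chain combines several existing ideas:

- Stormo and Hartzell [SH89] built motifs by adding one sequence at a time.
- Mathieu and Schudy [MS08] analyzed a random-order greedy algorithm for dense Max-Cut, and Li [Li26] used random-order proposals to sample spin glasses.
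- The two predictors we use, and their regret bounds, are classical [CL06].
- Comparing performance on seen and unseen examples through stability is standard in learning theory [BE02]. See [SY26] for the random-order setting.
- Bounding an independence Metropolis chain by a density ratio is also standard [MT96].

### 1.4 Our Approach

Both scores measure how well a single probability vector, chosen in hindsight, predicts the letters of a column. An online predictor does almost as well, and its shortfall is called its *regret*. The regret is $O(\sqrt n)$ for consensus and $O(\log n)$ for information content.

To propose a state, we visit the sequences in random order and choose each substring according to the predictions made from the earlier ones. The difficulty is that each choice has its own normalizing constant, which depends on the past. Proposition 3 shows that, on a logarithmic average over the order, the product of these constants is not much larger than $Z$. A Metropolis correction then gives a mixing time of roughly $\lambda^{\text{regret}/n}$.

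For the lower bounds, we encode a graph on $m$ vertices in the sequences so that a single sample reveals a nearly maximum cut. This works for $m$ of order $\ln\lambda/\sqrt n$ for consensus, and of order $\ln\lambda/n$ for information content.

## 2 The Details

### 2.1 Background

**Mixing times.** For a chain with transition probabilities $P$ and stationary distribution $\pi$, let $\tau_x(\epsilon)$ be the number of steps needed to come within variation distance $\epsilon$ of $\pi$ from state $x$. We use the following classical bound.

**Proposition 1 (Doeblin).** *If $P(x,y)\ge\zeta\,\pi(y)$ for all $x,y$, then $\tau_x(\epsilon)\le\lceil\zeta^{-1}\ln(1/\epsilon)\rceil$ for all $x$.*

**Hardness assumptions.** The randomized Gap Exponential Time Hypothesis (Gap-ETH) [Din16, MR17] asserts that there are constants $c_0,\epsilon_0>0$ with the following property. No randomized algorithm running in time $O(2^{c_0s})$ distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\epsilon_0s$ clauses.

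In the problem $\mathrm{GapCut}(D,\gamma)$, we are given a number $T_0$ and a graph with $m$ vertices and maximum degree at most $D$. We must decide whether the maximum cut has size at least $T_0$ or at most $T_0-\gamma m$. The PCP theorem and the standard gap-preserving reductions, which have linear size, give the following.

**Proposition 2 ([ALM+98, PY91, AK00]).** *There are constants $D\ge3$ and $\gamma\in(0,1)$ such that $\mathrm{GapCut}(D,\gamma)$ is NP-hard and, under Gap-ETH, has no randomized algorithm running in time $O(2^{c_1m})$ for some $c_1>0$.*

### 2.2 A Chain Built from a Predictor

Write $s_i(y,j)=s_i[y+j-1]$ for the letter that offset $y$ of sequence $i$ places in column $j$. In this section, $f:\Omega\to[0,1]$ is any score of the form

$$f(x)=\frac1{n\ell}\sum_{j=1}^\ell\ \sup_\theta\sum_{i=1}^n g\big(\theta,s_i(x_i,j)\big),\tag{1}$$

where $\theta$ ranges over strictly positive probability vectors on $\Sigma$. Consensus is the case $g(\theta,a)=\theta(a)$. Information content is the case $g(\theta,a)=\log_4(4\theta(a))$.

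Put $\beta=\ln\lambda/(n\ell)$. For a *profile* $\Theta=(\theta_1,\dots,\theta_\ell)$, define

$$h_i(\Theta,y)=\beta\sum_j g\big(\theta_j,s_i(y,j)\big),\qquad H_i(\Theta)=\ln\sum_{y\in[k]}e^{h_i(\Theta,y)}.$$

By (1), $\sum_i h_i(\Theta,x_i)\le f(x)\ln\lambda$. Exponentiating and summing over $x$ gives

$$\sum_{i=1}^nH_i(\Theta)\le\ln Z\qquad\text{for every profile }\Theta.\tag{2}$$

A *predictor* $\hat\theta$ maps each vector $N$ of letter counts to a strictly positive probability vector. Let $|N|$ be the total count, and let $N+e_a$ be $N$ with one more copy of $a$. Suppose that nonnegative numbers $r,d_1,\dots,d_n$ satisfy two conditions.

- **Regret.** For every string $a_1\cdots a_n$, with $N_t$ denoting the counts of its first $t$ letters,
$$\sum_t g\big(\hat\theta(N_{t-1}),a_t\big)\ \ge\ \sup_\theta\sum_t g(\theta,a_t)-r.$$
- **Stability.** Whenever $|N|=t-1$, and for all letters $a,b$,
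$$g\big(\hat\theta(N),b\big)\le g\big(\hat\theta(N+e_a),b\big)+d_t.$$

Define

$$\Gamma=r+\frac1{n+1}\sum_{t=1}^n t\,d_t,\qquad R=\frac{\Gamma}{n}\ln\lambda=\beta\ell\,\Gamma .$$

For a permutation $\sigma$ of $[n]$, let $Q_\sigma$ be the distribution of the state built in the following $n$ rounds. In round $t$, apply $\hat\theta$ to each column of the $t-1$ substrings chosen so far, obtaining a profile $\Theta_{t-1}$. Then give sequence $i=\sigma_t$ the offset $y$ with probability $e^{h_i(\Theta_{t-1},y)-H_i(\Theta_{t-1})}$.

**Proposition 3.** *For every state $x$ and a uniformly random permutation $\sigma$,*

$$\mathbb E_\sigma\ln\frac{\pi(x)}{Q_\sigma(x)}\le R.$$

*Proof.* Fix $x$. For $0\le t\le n$, let $\Theta_t$ be the profile obtained from the substrings that $x$ selects in the sequences $S_t=\{\sigma_1,\dots,\sigma_t\}$. Applying the regret condition in each column gives

$$\begin{aligned}\ln Q_\sigma(x)&=\sum_t h_{\sigma_t}(\Theta_{t-1},x_{\sigma_t})-\sum_tH_{\sigma_t}(\Theta_{t-1})\\&\ge f(x)\ln\lambda-\beta\ell r-\sum_tH_{\sigma_t}(\Theta_{t-1}).\end{aligned}\tag{3}$$

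We cannot apply (2) directly to the last sum, because its profile changes from term to term. For $1\le t\le n$, set

$$u_t=\mathbb E\,H_{\sigma_t}(\Theta_{t-1}),\qquad v_t=\mathbb E\,H_{\sigma_t}(\Theta_t).$$

The profile $\Theta_t$ depends on $\sigma$ only through the set $S_t$. Given $S_t$, the index $\sigma_t$ is uniform in $S_t$, and $\sigma_{t+1}$ is uniform in its complement. Hence, by (2),

$$t\,v_t+(n-t)\,u_{t+1}=\mathbb E\sum_{i=1}^nH_i(\Theta_t)\le\ln Z\qquad(0\le t\le n),$$

where terms with coefficient zero are omitted.

By stability, $h_i(\Theta_{t-1},y)\le h_i(\Theta_t,y)+\beta\ell d_t$ for all $i$ and $y$. So $u_t\le v_t+\beta\ell d_t$, and therefore

$$t\,u_t+(n-t)\,u_{t+1}\le\ln Z+\beta\ell\,t\,d_t .$$

Sum over $t=0,\dots,n$. Each $u_t$ receives the coefficient $t+(n-t+1)=n+1$, so

$$\sum_{t=1}^nu_t\le\ln Z+\frac{\beta\ell}{n+1}\sum_{t=1}^n t\,d_t.$$

Taking expectations in (3) now gives $\mathbb E\ln Q_\sigma(x)\ge\ln\pi(x)-R$. □

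A particular order may be poor for a particular state, so our chain uses several orders at once. Let $B=\ln(\lambda k^n)$ and $M=\lceil2(B+R+1)\rceil$. The chain $\mathbb S(\lambda)$ moves from state $x$ as follows.

1. Draw independent uniform permutations $\sigma^1,\dots,\sigma^M$, and let $\bar Q=\frac1M\sum_{i=1}^M Q_{\sigma^i}$.
2. Draw $y$ from $\bar Q$.
3. Move to $y$ with probability $\min\{1,\ \lambda^{f(y)-f(x)}\bar Q(x)/\bar Q(y)\}$. Otherwise remain at $x$.

**Proposition 4.** *The chain $\mathbb S(\lambda)$ is time-reversible with stationary distribution $\pi$. For every $x$,*

$$\tau_x(\epsilon)\le\big\lceil4M\lambda^{\Gamma/n}\ln(1/\epsilon)\big\rceil .$$

*Proof.* For all $x$ and $y$,

$$P(x,y)\ge\pi(y)\ \mathbb E\min\left\{\frac{\bar Q(x)}{\pi(x)},\frac{\bar Q(y)}{\pi(y)}\right\},\tag{4}$$

with equality when $x\ne y$. The expectation is symmetric in $x$ and $y$, which proves detailed balance.

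Fix $x$ and let $W=\ln(\pi(x)/Q_\sigma(x))$. We have $W\ge\ln\pi(x)\ge-B$, and $\mathbb EW\le R$ by Proposition 3. Markov's inequality, applied to $W+B$, gives

$$\Pr[W\le R+1]\ge\frac1{B+R+1}.$$

So with probability at least $1-e^{-2}$, one of the $M$ permutations has $W\le R+1$. In that case $\bar Q(x)/\pi(x)\ge1/(Me^{R+1})$. The same holds for $y$. A union bound in (4) gives

$$P(x,y)\ge\frac{1-2e^{-2}}{Me^{R+1}}\,\pi(y)\ge\frac{\pi(y)}{4Me^R}.$$

Since $e^R=\lambda^{\Gamma/n}$, Proposition 1 completes the proof. □

### 2.3 Applying the Chain to the Two Scores

**Proposition 5.** *For every instance and every $\lambda\ge1$, one can sample within variation distance $\epsilon$ of $\pi$ in time*

$$\lambda^{\Gamma/n}\cdot\mathrm{poly}\big(n,k,\ell,\ln\lambda,\ln(1/\epsilon)\big),$$

*where $\Gamma=\sqrt{n\ln4}$ for consensus, and $\Gamma\le3\log_4(n+2)$ for information content.*

*Proof.* For consensus, use exponential weights: $\hat\theta(N)(b)=e^{\eta N(b)}/\Phi(N)$, where $\Phi(N)=\sum_ae^{\eta N(a)}$ and $\eta>0$. With $p=\hat\theta(N_{t-1})(a_t)$, Hoeffding's lemma gives

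$$\ln\frac{\Phi(N_t)}{\Phi(N_{t-1})}=\ln\big(1-p+pe^\eta\big)\le\eta p+\frac{\eta^2}8.$$

Sum over $t$, and use $\Phi(N_0)=4$ and $\ln\Phi(N_n)\ge\eta\max_aN_n(a)$. This shows that we may take $r=\eta^{-1}\ln4+\eta n/8$.

The derivative of $\hat\theta(b)$ with respect to $N(a)$ is positive if $a=b$. Otherwise it equals $-\eta\,\hat\theta(a)\hat\theta(b)\ge-\eta/4$. So we may take $d_t=\eta/4$, which gives $\Gamma=\eta^{-1}\ln4+\eta n/4$. The choice $\eta=2\sqrt{(\ln4)/n}$ makes this $\sqrt{n\ln4}$.

For information content, use Laplace's rule $\hat\theta(N)(b)=(N(b)+1)/(|N|+4)$. Let $V$ be the number of strings with the same letter counts as $a_1\cdots a_n$. Then $\prod_t\theta(a_t)\le1/V$ for every $\theta$, while

$$\prod_t\hat\theta(N_{t-1})(a_t)=\frac{3!\,\prod_aN_n(a)!}{(n+3)!}=\frac1{V\binom{n+3}3}.$$

So we may take $r=\log_4\binom{n+3}3$.

Adding a $t$th letter divides each predicted probability by at most $(t+4)/(t+3)$. So we may take $d_t=\log_4\frac{t+4}{t+3}$, and then $t\,d_t\le\log_4e$. Hence

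$$\Gamma\le\log_4\Big(e\tbinom{n+3}3\Big)\le3\log_4(n+2).$$

In both cases a step of $\mathbb S(\lambda)$ takes $O(Mnk\ell)$ arithmetic operations, counting exponentials and logarithms. The probabilities involved and the number of steps all have logarithms of polynomial size, so polynomially many bits of precision suffice. Now apply Proposition 4. □

For example, with information content and $\lambda=4^{bn}$, the running time is $(n+2)^{3b}$ times a polynomial, whatever the motif length.

No chain that moves one substring at a time can match these bounds.

**Proposition 6.** *Let $n$ be even, let $k=2$, and let every sequence be $\mathtt{ACAC}\cdots$. Consider any ergodic chain with stationary distribution $\pi$ that changes at most one coordinate per step, and let $T=\max_x\tau_x(1/4)$. Then*

$$4(T+1)\ \ge\ \begin{cases}\cosh^n\!\big(\frac{\ln\lambda}{2n}\big)&\text{for consensus},\\[2pt] 2^{-n}\sqrt\lambda&\text{for information content}.\end{cases}$$

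*Proof.* Let $Y(x)=|\{i:x_i=1\}|-n/2$. By symmetry, each of the sets $\{Y\ge0\}$ and $\{Y\le0\}$ has mass at least $1/2$. The integer $Y$ changes by at most 1 per step. So from any start, the chain visits $\{Y=0\}$ within $T$ steps with probability at least $1/4$. Starting from $\pi$ and taking a union bound gives $(T+1)\,\pi(Y=0)\ge1/4$.

Both scores equal $1/2$ when $Y=0$, so $\pi(Y=0)\le2^n\sqrt\lambda/Z$. For consensus, $f=\frac12+|Y|/n$, so

$$Z\ge\sqrt\lambda\sum_x\lambda^{Y(x)/n}=2^n\sqrt\lambda\,\cosh^n\!\Big(\frac{\ln\lambda}{2n}\Big).$$

For information content, some state has score 1, so $Z\ge\lambda$. □

Thus $\mathbb C(\lambda)$ can need $n^{\Omega(\ln n)}$ steps for consensus at $\ln\lambda=\sqrt n\ln n$, and $\Omega(2^n)$ steps for information content at $\lambda=16^n$. In both cases $\mathbb S(\lambda)$ is rapidly mixing.

### 2.4 Hardness of Sampling

In this section, a *sampler* is a randomized algorithm whose output is within variation distance $1/10$ of $\pi$. We write

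$$L=\frac{\ln\lambda}{\sqrt n}\ \text{ for consensus},\qquad L=\frac{\ln\lambda}{n}\ \text{ for information content}.$$

Take $D$ and $\gamma$ from Proposition 2, and put $\delta=\gamma/D$ and $C_0=16000/\delta^2$. For a graph $([m],E)$ of maximum degree at most $D$, define

$$q(w)=\sum_vw_v^2-\frac1D\sum_{uv\in E}w_uw_v\qquad(w\in\mathbb R^m).$$

On $[-1,1]^m$ we have $q\le3m/2$. For a sign vector $w$, viewed as a cut,

$$q(w)=m+\big(2\,\mathrm{cut}(w)-|E|\big)/D.$$

Let $w^*$ be a maximum cut and let $q^*=q(w^*)$. Call $w$ *good* if $q(w)\ge q^*-\delta m$. A good sign vector is a cut within $\gamma m/2$ of the maximum, so finding one decides GapCut.

We first express $q$ using vectors whose entries can serve as letters.

**Proposition 7.** *Suppose that $K/(2D)$ is a power of two and is at least $m$. In time polynomial in $K$, one can construct random vectors $z_1,\dots,z_K\in\{\pm1\}^m$ such that:*

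1. *for every outcome and every $w\in\mathbb R^m$, $\ \frac1K\sum_t\langle z_t,w\rangle^2=q(w)$;*
2. *for every $t$ and every fixed $w\in\{\pm1\}^m$, $\ \mathbb E\langle z_t,w\rangle^4\le12m^2$.*

*In particular, $q$ is convex.*

*Proof.* Greedily split $E$ into $2D$ matchings, some possibly empty. A matching $\mathcal M$ partitions the vertices into *cells*, namely its edges and its unmatched vertices. Writing $\mathbf e_v$ for the standard basis vectors, let $\chi_c=\mathbf e_u-\mathbf e_v$ for a cell $c=\{u,v\}$, and $\chi_c=\mathbf e_v$ for a cell $c=\{v\}$.

Give each cell an independent uniform sign $\varepsilon_c$ and its own column of the Sylvester–Hadamard matrix $A$ of order $K/(2D)$. Each row $i$ of $A$ yields the sign vector $\sum_c\varepsilon_cA_{ic}\chi_c$. Doing this for every matching produces $K$ vectors.

The columns of $A$ are orthogonal. So the average of $\langle z,w\rangle^2$ over the vectors $z$ arising from $\mathcal M$ is

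$$\sum_c\langle\chi_c,w\rangle^2=\sum_vw_v^2-2\sum_{uv\in\mathcal M}w_uw_v.$$

Averaging over the matchings proves the first claim.

For a sign vector $w$, each $\langle z_t,w\rangle$ is a linear combination of independent signs, with variance at most $2m$. Its fourth moment is therefore at most $3(2m)^2$. □

**Proposition 8.** *Fix either score. Suppose we are given a graph as above, together with $n$ and $\lambda$ such that $n\ge C_0m$ and $L\ge C_0m$. In randomized time $\mathrm{poly}(n,\ln\lambda)$, using one call to a sampler with parameter $\lambda$ on an instance with $n$ sequences and $k=2$, we can find a good sign vector with probability at least $2/3$.*

*Proof.* Identify $\mathtt A$ with $+1$ and $\mathtt C$ with $-1$. Put $\xi_i=1$ if $x_i=1$, and $\xi_i=-1$ if $x_i=2$.

Each construction has an even number of *active* sequences. We pad to $n$ sequences with equal numbers of all-$\mathtt A$ and all-$\mathtt C$ sequences, plus one all-$\mathtt T$ sequence if $n$ is odd. The offsets of the padding sequences do not affect the score.

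**Consensus.** Choose $K$ with $n/12<K\le n/6$ such that $K/(2D)$ is a power of two. Then $K/(2D)\ge m$, so Proposition 7 applies. Let $\ell=\lfloor L\sqrt\delta/20\rfloor$, which is at least $2m$. The quantity $\alpha=\beta/2=L/(2\ell\sqrt n)$ satisfies $100/\delta\le\alpha^2n\le400/\delta$. Hence

$$\alpha^2K\ge8/\delta,\qquad20\alpha^2m\le\delta/2.\tag{5}$$

Let $b_1,\dots,b_{2K}$ list the vectors $\pm z_t$, so that $\sum_ib_i=0$. The $i$th active sequence is

$$\mathtt G\ b_i(1)\ \mathtt G\ b_i(2)\ \cdots\ \mathtt G\ b_i(m)\ \mathtt G\cdots\mathtt G,$$

of length $\ell+1$. Offset 1 places $b_i(v)$ in column $2v$, and offset 2 places it in column $2v-1$.

The padding puts at least $2K$ copies of each of $\mathtt A$ and $\mathtt C$ in every column. So one of these two letters is always a most frequent letter, and its count is

$$\tfrac12(\#\mathtt A+\#\mathtt C)+\tfrac12|\#\mathtt A-\#\mathtt C|.$$

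Summed over all columns, the first term does not depend on $x$. Let $X=\sum_i\xi_ib_i$. Since $\sum_ib_i=0$, the difference $\#\mathtt A-\#\mathtt C$ equals $X_v/2$ in column $2v$ and $-X_v/2$ in column $2v-1$. It is zero in the remaining columns. Therefore

$$\pi(x)\propto e^{\alpha\|X\|_1}.$$

Given a sample $x$, we output the sign vector $w(x)$ of $X$, treating zeros as positive.

For a sign vector $w$ and uniformly random $\xi$, define

$$Z_w=\mathbb E_\xi\,e^{\alpha\langle w,X\rangle}=\prod_{t=1}^K\cosh^2\big(\alpha\langle z_t,w\rangle\big).$$

Since $\|X\|_1=\langle w(x),X\rangle\ge\langle w^*,X\rangle$, we have

$$\pi\big(w(x)=w\big)\le Z_w/Z_{w^*}.$$

We estimate both terms using $y^2/2-y^4/12\le\ln\cosh y\le y^2/2$, which holds for all real $y$. First, $\ln Z_w\le\alpha^2Kq(w)$ for every $w$. Second, Markov's inequality gives $\sum_t\langle z_t,w^*\rangle^4\le120Km^2$ with probability at least $9/10$ over the construction. In that event, by (5),

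$$\ln Z_{w^*}\ge\alpha^2K\big(q^*-20\alpha^2m^2\big)\ge\alpha^2K\big(q^*-\delta m/2\big).$$

Each $w$ that is not good then has probability at most $e^{-\alpha^2K\delta m/2}\le e^{-4m}$ under $\pi$. Including the error of the sampler, the total failure probability is at most $\frac1{10}+\frac1{10}+2^me^{-4m}<\frac13$.

**Information content.** Let $K/(2D)$ be the least power of two that is at least $m$, and put $\ell=2K$. Note that $K$ is even. Let $c_1,\dots,c_{\ell+1}$ be the list

$$z_1,z_2,\dots,z_K,\quad z_1,-z_2,z_3,\dots,-z_K,\quad z_1,$$

and let $\partial_j=(c_j-c_{j+1})/2$. Up to sign, the $\partial_j$ are the vectors $(z_t-z_{t+1})/2$ and $(z_t+z_{t+1})/2$, with indices modulo $K$. The cross terms cancel when we square and add, so Proposition 7 gives

$$\frac1\ell\sum_j\langle\partial_j,w\rangle^2=\frac{q(w)}2.\tag{6}$$

Let $n'=2\lfloor n/2\rfloor$. Choose an integer $\kappa$ such that $\nu=2\kappa m/n'$ lies in $[\sqrt\delta/4,\sqrt\delta/2]$. This is possible because $2m/n'\le\sqrt\delta/4$.

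For each vertex $v$, the active sequences are $\kappa$ copies of $c_1(v)\cdots c_{\ell+1}(v)$ and $\kappa$ copies of its negative. Put $\varsigma_i=1$ for the former and $\varsigma_i=-1$ for the latter. Let $w_v$ be the average of $\varsigma_i\xi_i$ over these $2\kappa$ sequences. This defines $w=w(x)\in[-1,1]^m$, and every sign vector arises from some $x$.

An active sequence $i$ belonging to $v$ places the letter

$$\varsigma_i\Big(\frac{c_j(v)+c_{j+1}(v)}2+\xi_i\,\partial_j(v)\Big)$$

in column $j$. The first terms cancel when summed over $i$. So the imbalance $y_j=(\#\mathtt A-\#\mathtt C)/n'$ of column $j$ satisfies

$$y_j=\frac\nu m\langle\partial_j,w\rangle,\qquad|y_j|\le\nu.$$

Up to an additive constant, the information content of that column is $\frac{n'}{n\ln4}\varphi(y_j)$, where

$$\varphi(y)=\tfrac{1+y}2\ln(1+y)+\tfrac{1-y}2\ln(1-y)=\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}.$$

The series shows that $y^2/2\le\varphi(y)\le(1+y^2)\,y^2/2$. By (6), we can therefore write $\pi(x)\propto e^{F(x)}$ with

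$$J\,q(w)\le F(x)\le(1+\nu^2)\,J\,q(w),\qquad J=\frac{n'\nu^2\ln\lambda}{4nm^2\ln4}.$$

Some state has $F\ge Jq^*$. If $w(x)$ is not good, then $F(x)\le J(q^*-\delta m/2)$, because $\nu^2q(w)\le\frac\delta4\cdot\frac{3m}2$. Moreover, $\ln\lambda\ge C_0mn$ and $\nu^2\ge\delta/16$ give

$$\frac{J\delta m}2\ge\frac{1000\,n'}{8\ln4}\ge4n.$$

So the states for which $w(x)$ is not good have total mass at most $2^ne^{-4n}$. The sampler thus returns a good $w(x)$ with probability more than $2/3$. Since $q$ is convex, we can round the coordinates of $w(x)$ to $\pm1$ one at a time without decreasing $q$. □

**Proposition 9.** *Fix either score. Let $\lambda=\lambda(n)$ be a positive integer computable in time $\mathrm{poly}(n)$, and let $L(n)$ be the corresponding value of $L$. Consider samplers for instances with $k=2$ and arbitrary $\ell$.*

1. *Suppose that $L(n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$. Then there is no polynomial-time sampler unless $\mathrm{NP}=\mathrm{RP}$.*
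2. *Under Gap-ETH, there is a constant $c>0$ with the following property. If $L(n)/\ln n\to\infty$, and if $L(n)\le n$ and $L(n+1)\le2L(n)$ for all large $n$, then no sampler runs in time $e^{cL(n)}\mathrm{poly}(n,\ell)$.*

*Proof.* Take a GapCut instance with $m$ vertices, where $m$ is large.

For the first claim, some $n$ polynomial in $m$ meets the hypotheses of Proposition 8. A polynomial-time sampler would then put NP inside BPP, which implies $\mathrm{NP}=\mathrm{RP}$.

For the second, let $n$ be the least integer with $L(n)\ge C_0m$. Then $n\ge L(n)\ge C_0m$ and $L(n)\le2L(n-1)<2C_0m$. It follows that $\ln n=o(m)$, so finding $n$ and running the reduction take time $e^{o(m)}$. The sampler would therefore decide GapCut in time $e^{2cC_0m+o(m)}$. For small $c$, this contradicts Proposition 2. □

In the same notation, Proposition 5 gives running time $e^{O(L)}$ for consensus and $e^{O(L\ln n)}$ for information content, up to polynomial factors.

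### 2.5 Quality of the Samples

We now return to the purpose of sampling in [Pei04], which was to find high-scoring states.

**Proposition 10.** *The following hold for every instance.*

1. *For information content and $\lambda=(2k)^{n/\epsilon}$, the distribution $\pi$ gives mass at least $1-2^{-n}$ to states with scores within $\epsilon$ of optimal. The chain $\mathbb S(\lambda)$ mixes in time $(n+2)^{3\log_4(2k)/\epsilon}$ times a polynomial.*
2. *For consensus and any $\lambda\ge1$, the mean score under $\pi$ exceeds the mean score $\bar f$ of a uniform state by at most $\ln\lambda/(2n)$.*

*Proof.* For the first claim, the remaining states have total mass at most $k^n\lambda^{-\epsilon}=2^{-n}$. The mixing time follows from Propositions 4 and 5.

For the second, let $\psi(t)=\ln\mathbb E\,e^{t(f-\bar f)}$, with the expectation over uniform states. Changing one coordinate changes $f_{\rm con}$ by at most $1/n$. The inequalities of Jensen and McDiarmid [McD89] thus give $0\le\psi(t)\le t^2/(8n)$. For $t=\ln\lambda>0$, convexity of $\psi$ gives

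$$\mathbb E_\pi f-\bar f=\psi'(t)\le\frac{\psi(2t)-\psi(t)}t\le\frac t{2n}.$$

The case $\lambda=1$ is trivial. □

Approximation algorithms for both scores were already known [LMW02]. The first claim shows that, for information content with fixed $k$ and $\epsilon$, such a guarantee follows from rapid mixing alone, without the assumption on the distribution of scores made in [Pei04]. For consensus, raising the mean score by a constant requires $\ln\lambda=\Omega(n)$, far beyond the point at which sampling becomes NP-hard.

## 3 Further Work

For information content, our upper and lower bounds differ by a factor of $\ln n$ in the exponent. In particular, we do not know whether sampling takes polynomial time when $\ln\lambda/n$ is unbounded but $O(\ln n)$. The logarithm comes from the regret, and logarithmic regret is unavoidable for this prediction problem [CL06]. Substituting a better predictor into Proposition 4 will therefore not remove it.

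Proposition 4 applies to every score of the form (1), whereas each of our reductions is tailored to one score. It would be interesting to know whether, for every convex function of the column frequencies, the best achievable regret determines the cost of sampling up to logarithmic factors in the exponent.
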